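# Confidence intervals for adaptive regression: a proof by variance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Juditsky and Lepski showed that a levelwise wavelet thresholding estimator is adaptive in order, and that its $L_2$-error can be estimated from the same sample at the rate $N^{-2s/(4s+1)}$. We deduce both assertions from one lemma on a single resolution level, which needs only the Chebyshev and Cauchy–Schwarz inequalities. The remainder term improves by a factor $\sqrt{\log N}$. We also give short proofs of the two companion results. One of them, the lower bound, requires a correction.

**Key-words:** Adaptive estimation, loss estimation, confidence balls, wavelet thresholding

## 1 Introduction

Suppose that a function $f:[0,1]\to\mathbf R$ is observed on a regular grid,
$$y_i=f(i/N)+w_i,\qquad i=1,\dots,N,\tag{1}$$
where the $w_i$ are independent $\mathcal N(0,\sigma_w^2)$ variables and $\sigma_w$ is known. We write $\sigma^2=\sigma_w^2/N$, and $\|\cdot\|$ is the norm of $L_2(0,1)$. Two problems are connected with this model:

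1. Find an estimate $\widehat f_N$ which attains the minimax rate $N^{-s/(2s+1)}$ without knowledge of the regularity $s$ of $f$.
2. Estimate its error $m_N=\|\widehat f_N-f\|$, and so obtain a confidence ball around $\widehat f_N$.

The main theorem of Juditsky and Lepski [11, Theorem 2] solves both. Their estimate keeps or discards whole wavelet levels, as in [9]. If $f$ is known to have regularity at least $s^*$, its error is estimated at the rate $N^{-2s^*/(4s^*+1)}$. The proof decomposes the thresholding events into several parts and controls these by higher moments and exponential inequalities. The risk bound for $\widehat f_N$ is quoted from [9].

Further constructions are given, for instance, in [10], [4] and [14]. Cai and Low [4] analyse the loss of a local block thresholding rule. The shortest earlier argument known to us is that of Robins and van der Vaart [14]. They split the sample, or duplicate it by randomization, after which a variance computation gives the radius. That argument takes the adaptivity of the centre as an input. It does not apply to the procedure of [11], where the centre and the radius use the same data.

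We show that a variance computation suffices without splitting, and that it proves the adaptivity of the centre as well. The proof rests on two observations.

- Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, only the *first* absolute moment of the error in the squared loss is needed. It can be bounded level by level.
- Wrong thresholding decisions need not be exponentially rare. For a level with signal energy $b$ and noise energy $v$, both problems reduce to bounding $vP(\text{keep})+bP(\text{discard})$. One application of Chebyshev's inequality does this.

No exponential inequality, independence between levels, or earlier risk bound is used. The benchmark $\min(b,v)$ is the ideal risk of Donoho and Johnstone [7], used for blocks by Cai [3]. The elementary passage from squared losses to their roots also occurs in work on unbiased risk estimates (cf. [1]).

Section 2 fixes the notation. Sections 3–5 state the results, numbered as in [11], and Section 6 contains the proofs. The proof of the main result, Theorem 2, occupies Sections 6.2–6.4 and is independent of the rest of Section 6.

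## 2 Wavelet setting

### 2.1 Function classes

Let $\phi$ and $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, form an orthonormal basis of $L_2(0,1)$ consisting of $C^1$ functions. We assume that for some $A$
$$\psi_{jk}(x)=0\ \text{ if }|2^jx-k|>A,\qquad|\psi_{jk}|\le A2^{j/2},\qquad|\psi'_{jk}|\le A2^{3j/2}.$$
Smooth wavelets on the interval [5] have these properties, once the coarsest scaling functions are relabelled. Let $W_{-1}$ be the span of $\phi$, let $W_j$ be the span of the $\psi_{jk}$, and let $Q_j$ be the orthogonal projection on $W_j$. Put $\langle g,h\rangle_N=N^{-1}\sum_ig(i/N)h(i/N)$, with seminorm $\|\cdot\|_N$.

For $h=\sum_kc_k\psi_{jk}$, the Cauchy–Schwarz inequality gives
$$h(x)^2+4^{-j}h'(x)^2\le C2^j\sum_{k:\,|2^jx-k|\le A}c_k^2.$$
Taking the supremum, averaging over the grid, and integrating, we get respectively
$$\|h\|_\infty\le C2^{j/2}\max_k|c_k|,\qquad\|h\|_N^2\le C(1+2^j/N)\|h\|^2,\qquad\|h'\|\le C2^j\|h\|.\tag{2}$$

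As in [11], the Sobolev and Hölder classes are defined through the coefficients $\alpha,\beta_{jk}$ of $f$:
$$\mathcal F(s,L)=\Big\{\alpha^2+\sum_{j,k}2^{2js}\beta_{jk}^2\le L^2\Big\},\qquad\mathcal H(s,L)=\Big\{|\alpha|+\sup_{j,k}2^{j(s+1/2)}|\beta_{jk}|\le L\Big\}.$$
Both are contained in
$$\mathcal B(s,L)=\{f:\ \|Q_jf\|\le L2^{-js}\text{ for all }j\ge0\}.$$
We call the classes $\mathcal F(s,L)$, $s>1/2$, and $\mathcal H(s,L)$, $s>0$, *regular*. On a regular class the wavelet series converges uniformly by (2), and $f$ is identified with its sum.

### 2.2 Empirical coefficients

Let $V=W_{-1}\oplus\dots\oplus W_{j_0}$, where $j_0\ge0$ satisfies
$$2^{j_0}\ge c_*N,\qquad\tfrac12\|h\|^2\le\|h\|_N^2\le2\|h\|^2\quad\text{for all }h\in V.\tag{3}$$
Lemma 1 shows that such a level exists for $N\ge N_0$, with $c_*>0$ and $N_0$ depending only on the basis. Note that (3) forces $2^{j_0+1}=\dim V\le N$.

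Let $\Pi u\in V$ be the least squares fit to the grid values $u$. For $-1\le j\le j_0$ set
$$Y_j=Q_j\Pi y,\qquad v_j=E\|Q_j\Pi w\|^2.$$
If $G$ is the Gram matrix of the basis of $V$ for $\langle\cdot,\cdot\rangle_N$, then $\Pi w$ has covariance $\sigma^2G^{-1}$. In particular, the $v_j$ are known numbers.

In [11] the sampled wavelets are taken to be exactly orthonormal up to the finest level, that is, $G=I$. Then (3) holds, the coordinates of $Y_j$ are $N^{-1}\sum_iy_i\psi_{jk}(i/N)$, and $v_j=2^j\sigma^2$. Under that convention the algorithms below are precisely those of [11]. Condition (3) also covers bases for which the convention is only an idealization.

The effect of the grid is measured by $D(f)=\|f-\Pi f\|$. Lemma 1 gives
$$D(f)\le CLN^{-s}\quad\text{on a regular class with parameters }(s,L).\tag{4}$$

## 3 Lower bound for estimation of the error

For $s>0$ and $M\ge\sigma$ put
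$$r=\max\Big\{M^{1/(4s+1)}\Big(\frac{\sigma_w^2}N\Big)^{2s/(4s+1)},\ M(4N)^{-s}\Big\}.$$

**Theorem 1** *There is $c>0$, depending only on the basis, with the following property. Let $f_0$ be a function, let $\widehat f_N$ be any estimate, and put $R^2=E_{f_0}\|\widehat f_N-f_0\|^2$. If $\sigma R\le cr^2$, then every estimate $\widehat m_N$ of $m_N=\|\widehat f_N-f\|$ satisfies*
$$\sup_{f-f_0\in\mathcal F(s,M)\cap\mathcal H(s,M)}\big[E_f(\widehat m_N-m_N)^2\big]^{1/2}\ge c\,\frac{r^2}{r+R}.\tag{5}$$

**Remark:** In [11, Theorem 1] one has $M=\delta L$, and the assumption made there gives $R=O((\log N/N)^{s/(2s+1)})$. This implies $\sigma R=o(r^2)$, so (5) applies for large $N$.

The bound stated in that theorem is of order $r$, which (5) gives whenever $R=O(r)$. The denominator $r+R$ is present in [11, Proposition 1], but is lost in the passage to the theorem. It cannot be dropped in general, as the next statement shows. (Our comments concern the report [11]; we have not consulted the later article [12].)

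**Proposition 1** *Fix $s>1/2$, $L$ and $\sigma_w$. There are estimates $\widehat f_N$ and $\widehat m_N$ such that, uniformly on $\mathcal F(s,L)$,*
$$[E_fm_N^2]^{1/2}=O(N^{-s/(2s+1)}),\qquad[E_f(\widehat m_N-m_N)^2]^{1/2}=o(N^{-2s/(4s+1)}).$$

## 4 The adaptive estimator and its confidence interval

Let $s^*,L^*>0$ be given. We write $a\wedge b=\min(a,b)$.

**Algorithm 1** Let $j^*$ be the least integer with $2^{j^*}\ge(L^*/\sigma)^{4/(4s^*+1)}$.

1. For $0\le j\le j_0$ compute $\rho_j=\|Y_j\|^2-v_j$.
2. Set $\widehat f_N=Y_{-1}+\sum_{j=0}^{j_0}Y_j1_{\rho_j\ge v_j}$.
3. Set
$$\widehat m_N^2=\Big[\sum_{j=0}^{j_0}\widehat\ell_j\Big]_+,\qquad\widehat\ell_j=\begin{cases}\rho_j\wedge v_j,&j\le j^*,\\ v_j1_{\rho_j\ge v_j},&j>j^*.\end{cases}$$

The estimate $\widehat f_N$ does not depend on $(s^*,L^*)$.

**Theorem 2** *For all $s,L>0$ and $f\in\mathcal B(s,L)$,*
$$\big[E_f\|\widehat f_N-f\|^2\big]^{1/2}\le C\Big(L^{1/(2s+1)}\Big(\frac{\sigma_w^2}N\Big)^{s/(2s+1)}+D(f)\Big)+\epsilon(N).\tag{6}$$
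*For all $f\in\mathcal B(s^*,L^*)$,*
$$\big[E_f(\widehat m_N-m_N)^2\big]^{1/2}\le C_1\Big((L^*)^{1/(4s^*+1)}\Big(\frac{\sigma_w^2}N\Big)^{2s^*/(4s^*+1)}+D(f)\Big)+\epsilon(N).\tag{7}$$
*Here $\epsilon(N)=C_0\sigma_w\sqrt{(\log N)/N}$ with an absolute constant $C_0$, while $C$ depends only on $s$ and $C_1$ only on $s^*$.*

*On regular classes, $D(f)$ may be replaced by $LN^{-s}$ in (6) and by $L^*N^{-s^*}$ in (7). The constants $C$ and $C_1$ then depend also on the basis.*

Let $\delta_N$ be the right-hand side of (7) after this replacement, and put $\tau_N(\alpha)=\widehat m_N+\sqrt\alpha\,\delta_N$. The Minkowski and Markov inequalities give

**Corollary 1** *On a regular class with parameters $(s^*,L^*)$, for every $\alpha>1$,*
$$[E_f(\tau_N(\alpha)-m_N)^2]^{1/2}\le(1+\sqrt\alpha)\delta_N,\qquad P_f(m_N>\tau_N(\alpha))\le1/\alpha.$$

**Remark:** The rate $\delta_N$ is optimal for estimating the error of $\widehat f_N$. Indeed, at $f_0=0$, letting $L\to0$ in (6) gives $R\le\epsilon(N)$. Theorem 1 with $(s,M)=(s^*,L^*)$ then yields a lower bound of order $r\asymp\delta_N$.

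**Remark:** Inequalities (6) and (7) are (19) and (20) of [11], with $\sqrt{\log N}$ in place of $\log N$. Two points concerning the grid are left implicit there.

First, the term $LN^{-s}$ is not displayed in [11, (19)]. It is dominated by the first term of (6) as soon as $LN^{-s}\le\sigma_w$. Otherwise it is unavoidable, since the class contains functions of norm $\asymp LN^{-s}$ which vanish on the grid (see Section 6.1).

Second, on Sobolev classes with $s\le1/2$ the term $D(f)$ has to stay. Smooth functions vanishing on a given finite set are dense in these Sobolev spaces. Hence $\mathcal F(s,L)$ contains an indistinguishable pair $\pm h$ with $\|h\|\ge L/2$, and no estimate is uniformly consistent. What [11] analyses in this range is the sequence model [11, (39)]. This is the case $f\in V$, $D(f)=0$, which Theorem 2 covers for every $s>0$.

## 5 An adaptive estimate of the error

The second procedure of [11] does not use $(s^*,L^*)$.

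**Algorithm 2** Fix $\kappa\ge16$, and put $\lambda=\kappa\sqrt{\log N}$ and $t_j=\lambda2^{j/2}\sigma^2$. Compute $\widehat f_N$ as in Algorithm 1, and set
$$\widetilde m_N^2=\sum_{j=0}^{j_0}\widetilde\ell_j,\qquad\widetilde\ell_j=v_j1_{\rho_j\ge v_j}+\rho_j1_{t_j\le\rho_j<v_j}.$$

**Theorem 3** *For all $s,L>0$ and $f\in\mathcal B(s,L)$, with $C$ depending only on $s$ and $\kappa$,*
$$\big[E_f(\widetilde m_N-m_N)^2\big]^{1/2}\le C\Big(L^{1/(4s+1)}\Big(\frac{\sigma_w^2\sqrt{\log N}}N\Big)^{2s/(4s+1)}+D(f)+\epsilon(N)\Big).$$

**Comments:** On regular classes (4) applies again. This is the only result for which we use an exponential tail bound.

## 6 Proofs

The constant $C$ may change from line to line. Except in Section 6.6, it never depends on $N$, $\sigma_w$, $f$ or the radius of the class.

### 6.1 Proof of Theorem 1

As in [11], we perturb $f_0$ on one level. The likelihood ratio is handled by Ingster's second moment method [8].

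Put $d=(M/\sigma)^{4/(4s+1)}\wedge4N$, so that $d\ge1$ and $r=Md^{-s}$. Choose $n=2^j$ with $n\le d<2n$. Let $a=\gamma r/\sqrt n$, where $\gamma\le1/2$ is a small positive constant. For every $\xi\in[-1,1]^n$ the function $h=a\sum_k\xi_k\psi_{jk}$ belongs to $\mathcal F(s,M)\cap\mathcal H(s,M)$.

For a random $\xi$ write
$$Z_h=\frac{dP_{f_0+h}}{dP_{f_0}},\qquad Z=E_\xi Z_h,\qquad H=E_\xi[hZ_h].$$
We claim that the law of $\xi$ can be chosen so that $\|h\|$ is a constant $t\in[\gamma r/\sqrt2,\,r]$ and
$$E_{f_0}(Z-1)^2\le1/16,\qquad E_{f_0}\|H\|^2\le\sigma^2.\tag{8}$$

If $d=4N$, then $n>2N$. Let $\xi^0$ be an extreme point of the set of $\xi\in[-1,1]^n$ for which $h$ vanishes on the grid. There are $N$ linear constraints, so all but at most $N$ coordinates of $\xi^0$ equal $\pm1$. Take $\xi=\pm\xi^0$ with equal probabilities. Then $t^2\ge a^2n/2$, $Z=1$ and $H=0$.

If $d<4N$, let the $\xi_k$ be independent random signs. Now $r^4=\sigma^4d$, so $a^4n\le2\gamma^4\sigma^4$. Let $\tilde h$ be an independent copy of $h$, and put $S=\langle h,\tilde h\rangle_N/\sigma^2$. Then $E_{f_0}Z_hZ_{\tilde h}=e^S$. By (2), the matrix $G_j=(\langle\psi_{jk},\psi_{jl}\rangle_N)_{k,l}$ has norm at most $C$. Since $\cosh x\le e^{x^2/2}$, for small $\gamma$ we have
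$$Ee^{2S}\le E\exp(2a^4|G_j\xi|^2/\sigma^4)\le e^{C\gamma^4}\le17/16.$$
Consequently $E_{f_0}Z^2=Ee^S\le17/16$, and
$$E_{f_0}\|H\|^2=E[\langle h,\tilde h\rangle e^S]\le a^2\sqrt{17n/16}\le\sigma^2.$$
This proves (8).

Put $u=\widehat f_N-f_0$. By (8) and Markov's inequality, the event
$$\Gamma=\{Z\ge1/2,\ \|H\|\le2\sigma,\ \|u\|\le2R\}$$
has $P_{f_0}$-probability at least $1/4$. Define $\mu\ge0$ by
$$\mu^2=Z^{-1}E_\xi[Z_h\|u-h\|^2]=\|u\|^2+t^2-2\langle u,H\rangle/Z.$$
If $c\le\gamma^2/64$, then on $\Gamma$ we have $\mu^2-\|u\|^2\ge t^2-16\sigma R\ge t^2/2$. Since $\mu\le\|u\|+t$, it follows that $\mu-\|u\|\ge t^2/(8R+2t)$ on $\Gamma$.

We may assume $\widehat m_N\ge0$. Add the mean square error of $\widehat m_N$ at $f_0$ to its average over $f_0+h$. By the triangle inequality in $L_2$ of the posterior law of $\xi$, the sum is at least
$$E_{f_0}\big[(\widehat m_N-\|u\|)^2+Z(\widehat m_N-\mu)^2\big]\ge\frac14E_{f_0}\big[(\mu-\|u\|)^21_\Gamma\big]\ge\frac1{16}\Big(\frac{t^2}{8R+2t}\Big)^2.$$
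This gives (5). ∎

### 6.2 Passage to sequence space

The following is a standard stability argument for least squares (cf. [6]).

**Lemma 1** *For $N\ge N_0$ there is a level $j_0$ satisfying (3). Moreover, (3) implies (4).*

**Proof:** For $h\in V$, summing the last inequality of (2) over the levels gives $\|h'\|\le C2^{j_0}\|h\|$. Hence
$$\big|\|h\|_N^2-\|h\|^2\big|\le N^{-1}\int_0^1|(h^2)'|\le C_*2^{j_0}N^{-1}\|h\|^2.$$
The largest $j_0$ with $C_*2^{j_0}\le N/2$ satisfies (3).

Let $g=\sum_{j>j_0}Q_jf$. Since $\Pi$ reproduces $V$, we have $f-\Pi f=g-\Pi g$. Also $\|\Pi g\|\le\sqrt2\|\Pi g\|_N\le\sqrt2\|g\|_N$. Therefore
$$D(f)\le\sum_{j>j_0}\big(\|Q_jf\|+\sqrt2\|Q_jf\|_N\big).$$
By (2), the $j$-th term is at most $CL2^{-js}(2^j/N)^{1/2}$ on $\mathcal F(s,L)$, and at most $CL2^{-js}$ on $\mathcal H(s,L)$. Summing the geometric series gives (4). ∎

Write $Y_j=\theta_j+\zeta_j$, where $\theta_j=Q_j\Pi f$, and put $b_j=\|\theta_j\|^2$. By (3), the centred Gaussian vector $\zeta_j$ has covariance at most $2\sigma^2I$. For $f\in\mathcal B(s,L)$, levels $0\le j\le j_0$ and any $x>0$, we thus have
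$$v_j\le2^{j+1}\sigma^2,\qquad\sum_{2^j>x}b_j\le\frac{2L^2x^{-2s}}{1-4^{-s}}+2D(f)^2.\tag{9}$$
Finally, $m_N'=\|\widehat f_N-\Pi f\|$ differs from $m_N$ by at most $D(f)$. It therefore suffices to prove the upper bounds with $m'_N$ in place of $m_N$.

### 6.3 A lemma on one level

**Lemma 2** *Let $Y=\theta+\zeta$, where $\zeta$ is a centred Gaussian vector with covariance $\Sigma\le\eta^2I$. Put*
$$b=\|\theta\|^2,\quad v=E\|\zeta\|^2,\quad\rho=\|Y\|^2-v,\quad K=\{\rho\ge v\},\quad\ell=\|Y1_K-\theta\|^2.$$
*Then*
$$E(\ell+v1_K)\le6(b\wedge v)+37\eta^2,\tag{10}$$
$$E|\rho\wedge v-\ell|\le5\eta\sqrt v+7\eta^2.\tag{11}$$

**Proof:** Let $U=\|\zeta\|^2-v$ and $T=\langle\theta,\zeta\rangle$. Then
$$\rho-b=U+2T,\qquad EU^2=2\operatorname{tr}\Sigma^2\le2\eta^2v,\qquad ET^2\le\eta^2b,\qquad EUT=0.\tag{12}$$
Put $\Delta=|b-v|$ and
$$q=vP(K)+bP(K^c)=b\wedge v+\Delta p,$$
where $p=P(K)$ if $b<v$, and $p=P(K^c)$ otherwise. In both cases $p\le P(|\rho-b|\ge\Delta)$.

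If $\Delta\le b\wedge v$, then $\Delta p\le b\wedge v$. If not, then $b,v\le2\Delta$, and Chebyshev's inequality gives $\Delta p\le\eta^2(2v+4b)/\Delta\le12\eta^2$. Thus
$$q\le2(b\wedge v)+12\eta^2.\tag{13}$$

Now apply the Cauchy–Schwarz inequality to the identities
$$\ell=(v+U)1_K+b1_{K^c},\qquad\rho\wedge v-\ell=-U1_K+(U+2T)1_{K^c}.$$
We obtain
$$E\ell\le q+\eta\sqrt{2vP(K)}\le2q+\eta^2,$$
$$E|\rho\wedge v-\ell|\le\eta\sqrt{2v}+2\eta\sqrt{bP(K^c)}\le\eta\sqrt{2v}+2\eta\sqrt q.$$
Since $vP(K)\le q$, both claims follow from (13). ∎

### 6.4 Proof of Theorem 2

We apply Lemma 2 with $\eta^2=2\sigma^2$ at each level $0\le j\le j_0$, and write $\ell_j$ for the loss at that level. There are at most $\log_2N$ such levels, and
$$(m_N')^2=\|\zeta_{-1}\|^2+\sum_j\ell_j,\qquad E\|\zeta_{-1}\|^2\le2\sigma^2.$$

In (10), bound $b_j\wedge v_j$ by $v_j$ when $2^j\le x$ and by $b_j$ otherwise. By (9),
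$$E(m_N')^2\le C\big(x\sigma^2+L^2x^{-2s}+D(f)^2\big)+\epsilon(N)^2.$$
The choice $x=(L/\sigma)^{2/(2s+1)}$ gives (6).

Next,
$$(\widehat m_N-m_N')^2\le|\widehat m_N^2-(m_N')^2|\le\|\zeta_{-1}\|^2+\sum_j|\widehat\ell_j-\ell_j|.\tag{14}$$
For $j\le j^*$, inequality (11) gives $E|\widehat\ell_j-\ell_j|\le C2^{j/2}\sigma^2$. For $j>j^*$, inequality (10) gives $E|\widehat\ell_j-\ell_j|\le6b_j+74\sigma^2$. Hence, by (9),
$$E(\widehat m_N-m_N')^2\le C\big(2^{j^*/2}\sigma^2+(L^*)^22^{-2j^*s^*}+D(f)^2\big)+\epsilon(N)^2.$$
By the choice of $j^*$, each of the first two terms in the bracket is at most $\sqrt2\,(L^*)^{2/(4s^*+1)}\sigma^{8s^*/(4s^*+1)}$. This gives (7). ∎

### 6.5 Proof of Theorem 3

We claim that at every level
$$E|\widetilde\ell_j-\ell_j|\le C(t_j\wedge b_j+\sigma^2).\tag{15}$$
The theorem then follows as in (14), by splitting the sum at $2^j=x=(L^2/(\lambda\sigma^2))^{2/(4s+1)}$ and using (9).

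Drop the index $j$. Since $\ell\ge0$,
$$|\widetilde\ell-\rho\wedge v|=|\rho|1_{\rho<t\wedge v}\le t+|\rho\wedge v-\ell|.$$
So (11) gives $E|\widetilde\ell-\ell|\le Ct$, which proves (15) when $b>t/2$.

Let $b\le t/2$. We have $|\widetilde\ell-\ell|\le\ell+v1_K+v1_{t\le\rho<v}$ and $v\le N\sigma^2$. By (10), it suffices to show that $P(\rho-b\ge t/2)\le1/N$ when $t<v$.

We use the usual Laplace transform bound (cf. [13], [2]). Diagonalize $\Sigma$, with eigenvalues $e_k\le2\sigma^2$, and let $\vartheta_k$ be the corresponding coordinates of $\theta$. Since $2b<v\le2^{j+1}\sigma^2$, for $0\le z\le1/(8\sigma^2)$ we have
$$\log Ee^{z(\rho-b)}=\sum_k\Big(-ze_k-\frac12\log(1-2ze_k)+\frac{2z^2e_k\vartheta_k^2}{1-2ze_k}\Big)\le\frac{2z^2\sigma^2(v+2b)}{1-4z\sigma^2}\le2^{j+4}z^2\sigma^4.$$
The value $z=t/(2^{j+6}\sigma^4)$ is admissible because $t<v$. Markov's inequality then gives $P(\rho-b\ge t/2)\le e^{-\lambda^2/256}\le1/N$. ∎

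### 6.6 Proof of Proposition 1

Take $2^J\asymp N^{1/(2s+1)}$ and $2^{J'}\asymp N^{2/(4s+1)}$, so that $J<J'\le j_0$ for large $N$. Put
$$\widehat f_N=\sum_{j\le J}Y_j,\qquad B=\sum_{j\le J}v_j,\qquad\widehat m_N^2=B+\Big[\sum_{J<j\le J'}\rho_j\Big]_+.$$
The two inequalities on norms in (3) give $B\asymp N^{-2s/(2s+1)}$, and (4) gives $b_j\le C2^{-2js}$. Since
$$(m'_N)^2=\sum_{j\le J}\|\zeta_j\|^2+\sum_{J<j\le j_0}b_j,$$
the first assertion follows.

For $j>J$ we have $b_j\le C2^j\sigma^2$. By (12), each of the variables $\|\zeta_j\|^2-v_j$, $j\le J$, and $\rho_j-b_j$, $j>J$, has root mean square at most $C2^{j/2}\sigma^2$. Therefore
$$\big[E(\widehat m_N^2-(m_N')^2)^2\big]^{1/2}\le C(2^{J'/2}\sigma^2+2^{-2J's})\le CN^{-4s/(4s+1)}.$$
Dividing by $\widehat m_N+m_N'\ge\sqrt B$ and using (4), we obtain
$$[E(\widehat m_N-m_N)^2]^{1/2}\le CN^{s/(2s+1)-4s/(4s+1)}+CN^{-s}=o(N^{-2s/(4s+1)}).$$
This is the second assertion. ∎
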